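\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\w}{\mathbf w}
\newcommand{\m}{\mathbf m}
\newcommand{\I}{\mathcal I}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Lc}{\mathcal L}
\newcommand{\ind}[1]{\mathbb I\{#1\}}

\title{Second-best Beam-Alignment Is Exactly Optimal\\ under Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A millimeter-wave link must find the correct beam pair from a limited number of noisy power measurements. Hussain and Michelusi modeled this task as a Bayesian multi-armed bandit. They showed that the beam pair with the second-best preference maximizes a lower and an upper bound on the Q-function, and proposed scanning it as a heuristic. In this paper, it is proved that this beam pair maximizes the Q-function itself, and that every beam pair with a different preference is strictly worse. The result holds for every number of beams, horizon, signal-to-noise ratio and positive prior. The two bounds on the value function are replaced by an identity. More generally, if $K$ beam pairs may be retained after alignment, the optimal scans are exactly those of the $(K{+}1)$th-best preference. The feedback densities lack the symmetry on which Casta\~n\'on's optimal search rule depends. The proof instead decomposes the value function into level-crossing problems, all of which are solved by the same policy.
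\end{abstract}

\begin{IEEEkeywords}
Millimeter-wave, beam-alignment, Bayesian bandits, optimal search, dynamic programming
\end{IEEEkeywords}

\section{Introduction}
Millimeter-wave links obtain their gain from narrow beams, which the base station (BS) and the user-end (UE) must align before data can be sent. Each slot spent on alignment is lost to communication, and each measurement is corrupted by fading and noise. It is therefore important to know which beam pair to scan next, given the feedback received so far.

Adaptive scanning rules have been designed using contextual bandits \cite{hashemi}, posterior matching \cite{chiu} and pure exploration \cite{wei}. In \cite{HM}, Hussain and Michelusi pose the problem as a finite-horizon Markov decision process (MDP), in which Rayleigh fading makes the feedback exponentially distributed. Their main result \cite[Theorem~1]{HM} bounds the Q-function from below and above, and shows that the \emph{second-best} beam pair maximizes both bounds. The bounds coincide when one slot remains. For longer horizons they separate, and the upper bound eventually exceeds one. \emph{The optimality of the second-best policy is thus established in \cite{HM} only for the last slot.}

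The same MDP describes a search for one target among finitely many cells, for which exact solutions are known under other observation models. Without false alarms, Tognetti \cite{tognetti} and Kadane \cite{kadane} show that an optimal search never inspects the cell that it plans to guess. The closest result is due to Casta\~n\'on \cite{castanon}: if the densities with and without the target are mirror images, $f_0(y)=f_1(c-y)$, then scanning either of the two most likely cells is optimal. A Brownian counterpart was recently obtained in \cite{brownian}. Neither applies to Rayleigh fading, where the log-likelihood ratio is bounded below but not above.

For general densities, the available guarantees are asymptotic. The fixed-horizon error exponent of active hypothesis testing is bounded in \cite{nitinawarat} and characterized through a differential game in \cite{vijayan}. With a variable horizon, Cohen and Zhao \cite{cohen} show that scanning the best or the second-best cell, depending on two divergences, is optimal as the sampling cost vanishes. They also use rules of higher rank for several targets. Exact optimality with a variable horizon is sensitive to the prior, even for Gaussian observations \cite{ernst,simchi}.

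In this paper, we solve the MDP of \cite{HM}. We prove that, in every slot and every state, a scan is optimal \emph{if and only if} it has the second-best preference. In contrast with the symmetric case, scanning a strict leader is never optimal. We also give an exact expression for the value function. Both results are proved in a more general setting, where the BS retains $K$ beam pairs and the optimal scan has rank $K+1$. To the best of our knowledge, they are new already for $K=1$.

Our proof rests on an auxiliary problem: drive $K+1$ likelihoods above a given level before the deadline. Related threshold problems are treated in \cite{jacka} for three diffusions, and in \cite{katehakis} for the mean time to one crossing. We solve ours by exchanging the order of two scans and propagating a monotonicity property, a technique that goes back to Feldman \cite{feldman}; see also \cite{castanon}. The main new steps are the decomposition of the alignment probability over levels and a convexity argument that rules out the leading beams.

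Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:prob} states the main theorem. Sec.~\ref{sec:num} compares the exact value with the earlier bounds, and Sec.~\ref{sec:conc} concludes. The theorem is proved in the Appendix.

\section{System Model}\label{sec:model}
We adopt the sectored single-cluster model of \cite{HM}. The BS-UE beam pairs are indexed by $\I=\{1,\dots,n\}$, with $n\ge2$. Exactly one of them, $X\in\I$, is aligned with the channel. It is fixed over the frame and has prior $b_0[x]>0$, $x\in\I$.

\noindent\textbf{Beam-Alignment:} In slot $k\in\{0,\dots,L-1\}$, the BS scans a beam pair $A_k\in\I$ and the UE reports the normalized received power $Y_k\ge0$. The fading is Rayleigh and independent across slots. Given $X$, $A_k$ and the past, $Y_k$ therefore has density
\begin{equation}\label{eq:pdf}
f(y\,|\,X=x,A_k=a)=\begin{cases}\nu e^{-\nu y},&a=x,\\ e^{-y},&a\ne x.\end{cases}
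\end{equation}
Here $\nu=(1+g\Lambda)/(1+G\Lambda)\in(0,1)$, where $G>g$ are the main-lobe and side-lobe gains and $\Lambda$ is the signal-to-noise ratio before beamforming. A policy may choose $A_k$ as any function, possibly randomized, of the earlier scans and reports.

\noindent\textbf{Data communication:} After $L$ slots, the BS retains a set $\mathcal A_{\mathrm d}\subset\I$ of $K$ beam pairs, where $1\le K\le n-1$ is fixed. Alignment succeeds if $X\in\mathcal A_{\mathrm d}$. The model of \cite{HM} is the case $K=1$. Larger values describe a BS that keeps backup beams.

\section{Problem Formulation and Solution}\label{sec:prob}
We seek a policy that maximizes the alignment probability $\Pb(X\in\mathcal A_{\mathrm d})$. For $K=1$, this also maximizes the expected rate in \cite{HM}, which is the alignment probability times a factor that does not depend on the scans.

By Bayes' rule (see \cite[Lemma~1]{HM}), the posterior of $X$ in slot $k$ is proportional to $e^{m_k[x]}$, where the \emph{preferences} satisfy
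\[
m_0[x]=\ln b_0[x],\qquad m_{k+1}[x]=m_k[x]+J(Y_k)\ind{A_k=x},\qquad J(y)\triangleq(1-\nu)y+\ln\nu .
\]
We call $w_x\triangleq e^{m[x]}$ the \emph{weight} of $x$. We write $w_{[1]}\ge\dots\ge w_{[n]}$ for the sorted weights, $|\w|$ for their sum, and $(u,\w_{-a})$ for the vector $\w$ with entry $a$ replaced by $u$.

\subsection{MDP Formulation}
The state is $\m\in\mathbb R^n$, or equivalently $\w\in(0,\infty)^n$, and the action is $a\in\I$. The feedback $y$ leads to the state $\m'$ with weights $\w'=(w_ae^{J(y)},\w_{-a})$. By \eqref{eq:pdf}, its density is
\begin{equation}\label{eq:pred}
f(y\,|\,\m,a)=\frac{w_a}{|\w|}\nu e^{-\nu y}+\Big(1-\frac{w_a}{|\w|}\Big)e^{-y}=e^{-y}\frac{|\w'|}{|\w|}.
\end{equation}
At $k=L$ it is optimal to retain the $K$ largest weights. Hence the optimal value function and the Q-function satisfy
\begin{equation}\label{eq:dp}
V_L^*(\m)=\frac{\sum_{i\le K}w_{[i]}}{|\w|},\qquad
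q_k(\m,a)=\int_0^\infty V_{k+1}^*(\m')f(y\,|\,\m,a)\,\mathrm dy,\qquad
V_k^*(\m)=\max_{a\in\I}q_k(\m,a).
\end{equation}

As in the appendix of \cite{HM}, we use \eqref{eq:pred} to remove the normalization. Let $Z\triangleq e^{J(Y)}$, where $Y$ has density $e^{-y}$, and let $\alpha\triangleq1/(1-\nu)>1$. Then $Z$ has the Pareto law
\begin{equation}\label{eq:pareto}
\Pb(Z>z)=(\nu/z)^\alpha\quad(z\ge\nu),\qquad \E Z=1,\qquad \E[uZ\,|\,uZ>s]=s/\nu\quad(0<\nu u\le s).
\end{equation}
Define the scan operator $T_aF(\w)\triangleq\E F(w_aZ,\w_{-a})$.

\begin{lemma}\label{lem:dp}
Let $W_0(\w)\triangleq\sum_{i\le K}w_{[i]}$ and $W_t\triangleq\max_aT_aW_{t-1}$. Then, with $t=L-k$,
\[
V_k^*(\m)=\frac{W_t(\w)}{|\w|},\qquad q_k(\m,a)=\frac{T_aW_{t-1}(\w)}{|\w|}\quad(t\ge1).
\]
Moreover, $W_t$ is symmetric, and $W_t$ and $T_aW_t$ are continuous.
\end{lemma}
\begin{proof}
The formulas follow by induction, since $|\w'|$ cancels when \eqref{eq:pred} is inserted into \eqref{eq:dp}. The function $W_0$ is symmetric, and the recursion preserves symmetry. It is also $1$-Lipschitz in the $\ell^1$ norm. This property is preserved by maxima, and by $T_a$ because $\E Z=1$.
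\end{proof}

\subsection{Value Function}
We express the value function through level-crossing probabilities. For a level $s>0$ and $\w\in(0,\infty]^n$, let $P_0(\w;s)\triangleq\ind{w_{[K+1]}>s}$ and
\begin{equation}\label{eq:P}
P_{t+1}(\w;s)\triangleq\begin{cases}1,&w_{[K+1]}>s,\\ T_bP_t(\w;s),\ \text{ where }w_b=w_{[K+1]},&w_{[K+1]}\le s.\end{cases}
\end{equation}
By induction $P_t$ is symmetric in $\w$, so the choice of $b$ among tied entries is immaterial. In words, we repeatedly multiply the $(K+1)$th largest weight by an independent copy of $Z$. Then $P_t$ is the probability that $K+1$ weights exceed $s$ at some time within $t$ scans.

Let $\w^{\langle i\rangle}$ denote $\w$ with $i$ largest entries replaced by $\infty$, ties being broken arbitrarily.

\begin{theorem}\label{thm:main}
Let $\nu\in(0,1)$, $1\le K<n$, $0\le k<L$ and $\m\in\mathbb R^n$. Then
\begin{equation}\label{eq:opt}
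\arg\max_{a\in\I}\,q_k(\m,a)=\{a\in\I:\ w_a=w_{[K+1]}\}.
\end{equation}
In particular, for $K=1$ a scan is optimal if and only if it has the second-best preference. Moreover, with $t=L-k$,
\begin{equation}\label{eq:value}
V_k^*(\m)=\frac1{|\w|}\sum_{i=1}^K\left[w_{[i]}+\frac{1-\nu}{\nu}\,w_{[i]}\,P_t(\w^{\langle i\rangle};w_{[i]})+\frac1\nu\int_{w_{[i]}}^\infty P_t(\w;s)\,\mathrm ds\right].
\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The conclusion depends on the direction of the asymmetry in \eqref{eq:pdf}. For $n=2$, exchanging the two densities amounts to exchanging the two actions. In the exchanged model, the theorem therefore makes \emph{first-best} the only optimal scan. Thus \eqref{eq:opt} cannot be obtained by an argument valid for all pairs of densities.

We call the \emph{$(K{+}1)$th-best policy} the one that always scans a beam pair in the set \eqref{eq:opt} and finally retains $K$ largest weights.

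\begin{corollary}\label{cor:policy}
(i) The $(K{+}1)$th-best policy maximizes the alignment probability for all $L$ simultaneously.
(ii) A policy that, with positive probability, scans outside the set \eqref{eq:opt} in some slot is strictly suboptimal.
(iii) When started from equal preferences, with all ties broken uniformly at random, the $(K{+}1)$th-best policy maximizes $\min_x\Pb(x\in\mathcal A_{\mathrm d}\,|\,X=x)$ over all policies.
\end{corollary}
\begin{proof}
Telescoping \eqref{eq:dp} gives, for any policy,
\[
\Pb(X\in\mathcal A_{\mathrm d})\le\E V_L^*(\m_L)=V_0^*(\m_0)-\sum_{k<L}\E\big[V_k^*(\m_k)-q_k(\m_k,A_k)\big],
\]
with equality if $K$ largest weights are retained. Since the set \eqref{eq:opt} does not depend on $L$, this proves (i) and (ii). For (iii), the worst-case success probability of any policy is at most its average under the uniform prior. The stated policy maximizes this average, and by symmetry its success probability is the same for every $x$.
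\end{proof}

When the prior is uniform and the slots are too few to scan every beam pair, \eqref{eq:value} reduces to a one-dimensional problem. Let $Z_1,Z_2,\dots$ be independent copies of $Z$, and consider Page's CUSUM recursion \cite{page}, $C_0=1$ and $C_j=\max\{1,C_{j-1}Z_j\}$. Let $\tau_1(s),\tau_2(s),\dots$ be independent copies of $\min\{j:C_j>s\}$.

\begin{corollary}\label{cor:unif}
Suppose that $b_0$ is uniform and $L\le n-K$. Let $B$ be binomial with parameters $L$ and $\nu^\alpha$. Then
\[
nV_0^*(\m_0)=K+\frac{1-\nu}{\nu}\,\E\min\{B,K\}+\frac K\nu\int_1^\infty\Pb\big(\tau_1(s)+\dots+\tau_{K+1}(s)\le L\big)\,\mathrm ds .
\]
\end{corollary}
\begin{proof}
Rescale the weights to $\w=(1,\dots,1)$. By Lemma~\ref{lem:level}(i) in the Appendix, $P_L$ is unchanged if we always scan the largest weight not exceeding $s$. An unscanned weight equal to $1$ is available in every slot. For $P_L(\w;s)$ with $s\ge1$, the scanned weight therefore follows the CUSUM recursion and restarts from $1$ after each crossing. For $P_L(\w^{\langle i\rangle};1)$, each scan starts from $1$ and crosses with probability $\nu^\alpha$, so $P_L(\w^{\langle i\rangle};1)=\Pb(B\ge K+1-i)$. Substituting into \eqref{eq:value} gives the claim.
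\end{proof}

\section{Numerical Results}\label{sec:num}
We compare Theorem~\ref{thm:main} with the bounds of \cite{HM} in a case that can be evaluated in closed form. Take $K=1$, $\nu=1/2$, $n\ge4$ and a uniform prior. Then $\alpha=2$, and for $s\ge1$,
\[
\Pb(\tau_1(s)=1)=\frac1{4s^2},\qquad
\Pb(\tau_1(s)=2)=\frac{\E[\max\{1,Z\}^2\,\ind{Z\le s}]}{4s^2}=\frac1{4s^2}\Big(\frac34+\frac{\ln s}{2}\Big).
\]
Corollary~\ref{cor:unif} now gives the exact values in Table~\ref{tab}. In this setting, \cite[Theorem~1]{HM} reads
\[
1+\frac14\cdot\frac{1-\gamma^L}{1-\gamma}\le nV_0^*(\m_0)\le\Big(\frac54\Big)^L,\qquad\gamma=\frac16+\frac{\ln2}{2}.
\]
The gap widens quickly with $L$. For $n=32$, the lower bound on the alignment probability stays below $0.048$ for every $L$, and the upper bound exceeds one for $L\ge16$.

\begin{table}[h]
\centering
\caption{The scaled alignment probability $nV_0^*$ for $K=1$, $\nu=1/2$, $n\ge4$.}
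\label{tab}
\begin{tabular}{cccc}
\toprule
$L$&Lower bound of \cite{HM}&Exact value&Upper bound of \cite{HM}\\
\midrule
1&1.250&$5/4=1.250$&1.250\\
2&1.378&$71/48\approx1.479$&1.563\\
3&1.444&$977/576\approx1.696$&1.953\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conc}
We have proved that the second-best policy is optimal for the beam-alignment problem of \cite{HM}, and that it is the only optimal scanning rule up to ties. We have also expressed the value function exactly, and extended both results to the retention of $K$ beam pairs. The proof uses the exponential form of the feedback and a fixed horizon. Other fading laws and feedback-dependent stopping are not covered.

\section*{Appendix: Proof of Theorem~\ref{thm:main}}
We first fix notation, then prove the theorem, and finally prove Lemmas~\ref{lem:level}--\ref{lem:shift}, on which it relies. The lemmas do not use the theorem.

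Write $\w^i\triangleq(\infty,\w_{-i})$. For $\Sc\subseteq\I$, let $N_s^\Sc(\w)$ be the number of $i\in\Sc$ with $w_i>s$, and let $N_s\triangleq N_s^\I$. A function $F(\w;s)$ is \emph{flat in $i$} if $F(\w;s)=F(\w^i;s)$ whenever $w_i>s$. The operators $T_a$ act on $\w$ with $s$ fixed.

By induction from \eqref{eq:P}, $P_t$ takes values in $[0,1]$, is flat in every index, is nondecreasing in $t$, and equals $1$ when $N_s>K$. A scan of a weight not exceeding $s$ crosses $s$ with probability strictly between $0$ and $1$. Hence
\begin{equation}\label{eq:strictP}
P_t(\w;s)>P_{t-1}(\w;s)\quad\text{if }N_s(\w)=K,\ t\ge1.
\end{equation}
For finite $\w$, no weight exceeds $w_{[1]}\prod_{j\le t}\max\{1,Z_j\}$ during $t$ scans. Hence
\begin{equation}\label{eq:dom}
P_t(\w;s)\le\Pb\Big(w_{[1]}\prod_{j\le t}\max\{1,Z_j\}>s\Big),
\end{equation}
and the right-hand side has integral over $s$ at most $2^tw_{[1]}$.

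Let $\bar T_aF(\w;s)$ equal $T_aF(\w;s)$ if $w_a\le s$, and $F(\w;s)$ otherwise. Then \eqref{eq:P} says that $P_{t+1}=\bar T_bP_t$ wherever $w_b=w_{[K+1]}$. For $t\ge1$, the loss from scanning $a$ in the level-crossing problem is
\[
R_t^a\triangleq P_t-\bar T_aP_{t-1}.
\]
Once an index $a$ is fixed, we write
\[
P_t^+(\w;s)\triangleq P_t(\infty,\w_{-a};s),\qquad P_t^-(\w;s)\triangleq P_t(s,\w_{-a};s),\qquad
\lambda(s)\triangleq\alpha\max\Big\{0,\,1-\frac{\nu w_a}{s}\Big\}.
\]
Note that $0\le\lambda(s)<1$ for $s<w_a$. Finally, for finite $\w$ and $\Sc\subseteq\I$, we combine the levels through the linear operator
\begin{equation}\label{eq:L}
\Lc_\Sc F(\w)\triangleq\sum_{i\in\Sc}w_iF(\w^i;w_i)+\alpha\int_0^\infty\big(K-N_s^\Sc(\w)\big)F(\w;s)\,\mathrm ds .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Steps 1--4, $\w$ has finite, pairwise distinct entries. A scan preserves this property almost surely.

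\emph{Step 1: a candidate value function.} Let
\[
U_t(\w)\triangleq|\w|+\frac{\Lc_\I P_t(\w)}{\alpha-1}.
\]
In the sum in $\Lc_\I P_t$, the entry of rank $i$ contributes $w_{[i]}P_t(\w^{\langle i\rangle};w_{[i]})$ by flatness. This equals $w_{[i]}$ for $i>K$. In the integral, we use
\[
K-N_s=\sum_{i\le K}\ind{w_{[i]}\le s}-\sum_{i>K}\ind{w_{[i]}>s}.
\]
Since $P_t=1$ when $N_s>K$, the second sum contributes $-\alpha\sum_{i>K}w_{[i]}$. As $1/(\alpha-1)=(1-\nu)/\nu$ and $\alpha/(\alpha-1)=1/\nu$, we find that $U_t/|\w|$ is the right-hand side of \eqref{eq:value}. For $t=0$, all the probabilities in \eqref{eq:value} vanish, so $U_0=W_0$.

\emph{Step 2: an identity for the loss of a scan.} Fix $t\ge1$ and $a\in\I$, and put $u=w_a$ and $\Sc=\I\setminus\{a\}$. Lemma~\ref{lem:comp} gives
\begin{align}
\Lc_\I P_t&=\Lc_\Sc P_t+uP_t^+(\w;u)-\alpha\int_0^uP_t^+(\w;s)\,\mathrm ds,\label{eq:s1}\\
T_a\Lc_\I P_{t-1}&=\Lc_\Sc T_aP_{t-1}-\alpha\int_0^{\nu u}P_{t-1}^+(\w;s)\,\mathrm ds.\label{eq:s2}
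\end{align}
Next, take $s_2=u$ in Lemma~\ref{lem:shift}, multiply by $\alpha$, and integrate over $s_1\in(\nu u,u)$. We have $\alpha(u-\nu u)=u$, and no entry in $\Sc$ equals $u$. Therefore
\begin{equation}\label{eq:s3}
uP_t^+(\w;u)-\alpha\int_{\nu u}^uP_t^+(\w;s)\,\mathrm ds=\Lc_\Sc\big[\ind{s<u}\,\lambda(s)\,(P_t^--P_t^+)\big].
\end{equation}
Define $D\triangleq P_t-T_aP_{t-1}+\ind{s<u}\lambda(s)(P_t^--P_t^+)$. Since $P_t=P_t^+$ for $s<u$, and $uZ>\nu u$ almost surely,
\begin{equation}\label{eq:D}
D=\begin{cases}
R_t^a,&s\ge u,\\
\lambda P_t^-+(1-\lambda)P_t^+-T_aP_{t-1},&\nu u<s<u,\\
P_t^+-P_{t-1}^+,&s\le\nu u.
\end{cases}
\end{equation}
Subtracting \eqref{eq:s2} from \eqref{eq:s1} and using \eqref{eq:s3} yields $\Lc_\Sc D-\alpha\int_0^{\nu u}D(\w;s)\,\mathrm ds$. Also $T_a|\w|=|\w|$. Hence
\begin{equation}\label{eq:gap}
(\alpha-1)\big(U_t-T_aU_{t-1}\big)(\w)=\sum_{i\ne a}w_iD(\w^i;w_i)+\alpha\int_0^\infty c(s)D(\w;s)\,\mathrm ds,
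\end{equation}
where $c(s)\triangleq K-N_s^\Sc(\w)-\ind{s\le\nu u}$.

\emph{Step 3: every term in \eqref{eq:gap} is nonnegative.} For $s\ge u$, Lemma~\ref{lem:level}(ii) gives $D\ge0$. For $s<u$, Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:Dlow}
D\ge(1-\lambda)(P_t^+-P_{t-1}^+)=(1-\lambda)(P_t-P_{t-1})\ge0 .
\end{equation}
These inequalities hold at $\w$ and at each $\w^i$, $i\ne a$. If $c(s)<0$, then either $N_s^\Sc>K$, or $N_s^\Sc=K$ and $s\le\nu u$. In both cases, all the probabilities in the relevant line of \eqref{eq:D} equal $1$, so $D(\w;s)=0$. Thus $c(s)D(\w;s)\ge0$ for all $s$, and $U_t\ge T_aU_{t-1}$.

\emph{Step 4: every term vanishes if $u=w_{[K+1]}$.} Consider first the pairs $(\w;s)$ with $s\ge u$ and $(\w^i;w_i)$ with $w_i>u$. In each of them entry $a$ has rank $K+1$, so $D=R_t^a=0$ by \eqref{eq:P}.

For $s<u$, we have $N_s^\Sc(\w)\ge K$. Then $c(s)\le0$, and Step 3 gives $c(s)D(\w;s)=0$. For $w_i<u$, at least $K+1$ entries of $\w^i$ with index in $\Sc$ exceed $w_i$, so $D(\w^i;w_i)=0$.

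Steps 3 and 4 show that $U_t=\max_aT_aU_{t-1}$, with the maximum attained at rank $K+1$. Since $U_0=W_0$, induction gives $U_t=W_t$ on vectors with distinct entries.

\emph{Step 5: ties.} Let $\w\in(0,\infty)^n$ be arbitrary. By symmetry, assume $w_1\ge\dots\ge w_n$, and approximate $\w$ by strictly decreasing vectors. By Lemma~\ref{lem:dp}, the equality $W_t=T_{K+1}W_{t-1}$ passes to the limit. By symmetry, every $a$ with $w_a=w_{K+1}$ is then optimal.

Formula \eqref{eq:value} also passes to the limit. The terms $P_t(\w^{\langle i\rangle};w_i)$ converge by Lemma~\ref{lem:level}(iv), since the entries above the level are always those indexed by $1,\dots,i$. By the same lemma, the integrands converge at every $s$ that is not an entry of $\w$, and \eqref{eq:dom} gives dominated convergence.

\emph{Step 6: all other scans are strictly worse.} Keep the ordering and the approximation of Step 5, and let $w_a\ne w_{K+1}$. Put $\Delta\triangleq(\alpha-1)(W_t-T_aW_{t-1})(\w)$. For the approximating vectors, we keep one part of \eqref{eq:gap} and drop the other, nonnegative, parts. We then pass to the limit as in Step 5.

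If $w_a<w_{K+1}$, the term $i=K$ and Lemma~\ref{lem:level}(iii) give
\[
\Delta\ge w_KR_t^a(\w^{\langle K\rangle};w_K)>0 .
\]
If $w_a>w_K$, the term $i=K$, together with \eqref{eq:Dlow} and \eqref{eq:strictP}, gives
\[
\Delta\ge w_K\big(1-\lambda(w_K)\big)(P_t-P_{t-1})(\w^{\langle K\rangle};w_K)>0 .
\]
Otherwise $w_a=w_K>w_{K+1}$, and by symmetry we may take $a=K$. For $\max\{\nu w_K,w_{K+1}\}<s<w_K$, we have $c(s)=1$ and $N_s(\w)=K$. Hence \eqref{eq:Dlow} and \eqref{eq:strictP} give
\[
\Delta\ge\alpha\int_{\max\{\nu w_K,w_{K+1}\}}^{w_K}\big(1-\lambda(s)\big)(P_t-P_{t-1})(\w;s)\,\mathrm ds>0 .
\]
The theorem now follows from Lemma~\ref{lem:dp}.
\end{proof}

The first lemma solves the level-crossing problem.

\begin{lemma}\label{lem:level}
Let $t\ge1$, $s>0$, $\w\in(0,\infty]^n$ and $a\in\I$.
\begin{enumerate}
\item[(i)] If $w_{[K+1]}\le w_a\le s$, then $R_t^a(\w;s)=0$.
\item[(ii)] $R_t^a(\w;s)\ge0$. Consequently, $P_t=\max_a\bar T_aP_{t-1}$.
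\item[(iii)] If $N_s(\w)=K$ and $w_a<w_{[K+1]}$, then $R_t^a(\w;s)>0$.
\item[(iv)] $P_{t-1}$ and $R_t^a$ are jointly continuous in $(\w,s)$ on each region where the set $\{i:w_i>s\}$ is fixed.
\end{enumerate}
\end{lemma}
\begin{proof}
For $a\ne b$, the operators $\bar T_a$ and $\bar T_b$ commute, since they act on different coordinates. At any $\w$ with $w_b=w_{[K+1]}$, we therefore have
\begin{equation}\label{eq:swap}
R_{t+1}^a=\bar T_b\big(R_t^a+\bar T_aP_{t-1}\big)-\bar T_a\big(R_t^b+\bar T_bP_{t-1}\big)=\bar T_bR_t^a-\bar T_aR_t^b .
\end{equation}

(i) The case $w_a=w_{[K+1]}$ is \eqref{eq:P}. Suppose that $w_b=w_{[K+1]}<w_a\le s$. Then at most $K-1$ entries outside $\{a,b\}$ exceed $w_b$. In particular $N_s\le K-1$, so one scan cannot bring $K+1$ entries above $s$, and $R_1^a=0$.

Furthermore, however one of $w_a,w_b$ is changed, the other is exceeded by at most $K$ entries. It thus remains between the $(K+1)$th largest entry and $s$. If (i) holds for $t$, both terms on the right of \eqref{eq:swap} vanish, so (i) holds for $t+1$.

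(ii) If $w_a>s$, then $R_t^a=P_t-P_{t-1}\ge0$. For the remaining case, define
\[
\phi_t(u;\w_{-a})\triangleq u^{-\alpha}R_t^a(u,\w_{-a};s),\qquad0<u\le s .
\]
We show by induction that $\phi_t$ is nonincreasing in $u$ and nonnegative, for every $\w_{-a}$.

Let $v$ be the $(K+1)$th largest entry of $\w_{-a}$, with $v=0$ if $n=K+1$. If $v>s$, then $\phi_t\equiv0$. If $v\le s$, then $\phi_t(u)=0$ for $u\ge v$ by (i). It remains to prove monotonicity on $(0,v]$ when $0<v\le s$.

Choose $b\ne a$ with $w_b=v$. For $u\le v$, this is the $(K+1)$th largest entry of $(u,\w_{-a})$. By \eqref{eq:pareto},
\begin{equation}\label{eq:phi1}
\phi_1(u;\w_{-a})=\ind{N_s^{\I\setminus\{a\}}=K}\,(\nu/s)^\alpha\big[(v/u)^\alpha-1\big],
\end{equation}
which is nonincreasing. For the inductive step, note that $R_t^b(z,\w_{-a};s)=0$ for $z\le v$, by \eqref{eq:P}. Hence, for $u\le v$,
\[
u^{-\alpha}\,T_aR_t^b(u,\w_{-a};s)=\alpha\nu^\alpha\int_v^\infty R_t^b(z,\w_{-a};s)\,z^{-\alpha-1}\,\mathrm dz,
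\]
which does not depend on $u$. Let $\w'_{-a}$ be $\w_{-a}$ with entry $b$ replaced by $vZ$. For $u<u'\le v$, \eqref{eq:swap} now gives
\begin{equation}\label{eq:phistep}
\phi_{t+1}(u;\w_{-a})-\phi_{t+1}(u';\w_{-a})=\E\big[\phi_t(u;\w'_{-a})-\phi_t(u';\w'_{-a})\big]\ge0 .
\end{equation}

(iii) We claim that $\phi_t(u)>\phi_t(u')$ whenever $u<u'<v$ and exactly $K$ entries of $\w_{-a}$ exceed $s$. For $t=1$, this follows from \eqref{eq:phi1}. The event $u'<vZ\le v$ has positive probability. On it, $\w'_{-a}$ has exactly $K$ entries above $s$, and its $(K+1)$th largest entry exceeds $u'$. The claim for $t$ thus makes \eqref{eq:phistep} strict. Taking $u=w_a$ and using $\phi_t(u')\ge0$ proves (iii).

(iv) The function $P_0$ is constant on each region. For $w_a\le s$,
\[
\bar T_aP_t(\w;s)=\alpha(\nu w_a)^\alpha\int_{\nu w_a}^sP_t(z,\w_{-a};s)\,z^{-\alpha-1}\,\mathrm dz+(\nu w_a/s)^\alpha P_t(\w^a;s).
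\]
If $P_t$ is continuous on each region, then so is $\bar T_aP_t$, by dominated convergence. By (ii), so are $P_{t+1}$ and $R_{t+1}^a$.
\end{proof}

The next lemma bounds the effect of scanning a weight that is already above the level. It is the step that excludes the $K$ leading beams.

\begin{lemma}\label{lem:convex}
Let $t\ge1$, $\w\in(0,\infty]^n$ and $0<s<w_a<\infty$. Then
\[
T_aP_{t-1}(\w;s)\le\lambda(s)P_t^-(\w;s)+\big(1-\lambda(s)\big)P_{t-1}^+(\w;s).
\]
\end{lemma}
\begin{proof}
Let $\mathcal D\triangleq(0,s]\cup\{s/\nu\}$. We call a function \emph{convex on $\mathcal D$} if it satisfies the chord inequality for any three points of $\mathcal D$.

Suppose that $f:(0,\infty)\to[0,1]$ is convex on $\mathcal D$ and constant on $(s,\infty)$. We claim that
\begin{equation}\label{eq:cvx}
u\mapsto\E f(uZ)\ \text{ is convex on }(0,s/\nu]\text{ and equals }f(s/\nu)\text{ for }u\ge s/\nu .
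\end{equation}
The second assertion holds because $Z>\nu$ almost surely. For the first, let $\tilde f$ agree with $f$ on $\mathcal D$ and be affine on $[s,\infty)$. Its slope there is at least the slope of any chord of $f$ in $(0,s]$, so $\tilde f$ is convex on $(0,\infty)$. For $u\le s/\nu$, the last identity in \eqref{eq:pareto} gives $\E[\tilde f(uZ)\,|\,uZ>s]=f(s/\nu)$. Hence $\E f(uZ)=\E\tilde f(uZ)$, which is convex in $u$.

We now show by induction that $u\mapsto P_t(u,\w_{-a};s)$ is convex on $\mathcal D$, for all $t\ge0$ and all $\w_{-a}$. For $t=0$, it is constant on $(0,s]$ and no smaller at $s/\nu$. Assume the statement for $t$. For $b\ne a$, $\bar T_bP_t$ is an average of functions convex on $\mathcal D$, under a law that does not depend on $u$. By \eqref{eq:cvx}, $\bar T_aP_t$ coincides on $\mathcal D$ with $T_aP_t$ and is convex there. By Lemma~\ref{lem:level}(ii), $P_{t+1}$ is the maximum of these functions, so it is convex on $\mathcal D$.

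If $w_a\ge s/\nu$, then $\lambda(s)=0$ and the lemma holds with equality. Otherwise $w_a=\lambda(s)s+(1-\lambda(s))s/\nu$, and \eqref{eq:cvx} gives
\[
T_aP_{t-1}(\w;s)\le\lambda(s)\,T_aP_{t-1}(s,\w_{-a};s)+\big(1-\lambda(s)\big)P_{t-1}^+(\w;s).
\]
Finally, $T_aP_{t-1}(s,\w_{-a};s)\le P_t^-(\w;s)$ by Lemma~\ref{lem:level}(ii).
\end{proof}

The operator $\Lc_\Sc$ is chosen so that, under a scan, the changes in its sum and in its integral nearly cancel.

\begin{lemma}\label{lem:comp}
Let $\w$ be finite and $b\in\Sc\subseteq\I$. Let $F$ be either some $P_t$, or a bounded measurable function that is flat in $b$ and vanishes for all $s$ beyond a fixed bound. Then
\begin{align}
\Lc_\Sc F(\w)&=\Lc_{\Sc\setminus\{b\}}F(\w)+w_bF(\w^b;w_b)-\alpha\int_0^{w_b}F(\w^b;s)\,\mathrm ds,\label{eq:c1}\\
T_b\Lc_\Sc F(\w)&=\Lc_{\Sc\setminus\{b\}}T_bF(\w)-\alpha\int_0^{\nu w_b}F(\w^b;s)\,\mathrm ds.\label{eq:c2}
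\end{align}
\end{lemma}
\begin{proof}
Identity \eqref{eq:c1} follows from \eqref{eq:L}, from $N_s^\Sc=N_s^{\Sc\setminus\{b\}}+\ind{w_b>s}$, and from flatness.

Apply $T_b$ to \eqref{eq:c1}. The coefficients and levels in $\Lc_{\Sc\setminus\{b\}}$ do not involve $w_b$, so this operator commutes with $T_b$ by Fubini's theorem. For $F=P_t$, integrability follows from \eqref{eq:dom}. Next, let $f(s)=F(\w^b;s)$, which does not depend on $w_b$. By \eqref{eq:pareto}, $w_bZ$ has density $\alpha\Pb(w_bZ>s)/s$ on $s>\nu w_b$. Therefore
\[
\E\big[w_bZf(w_bZ)\big]=\alpha\int_{\nu w_b}^\infty\Pb(w_bZ>s)f(s)\,\mathrm ds,\qquad
\alpha\,\E\int_0^{w_bZ}f(s)\,\mathrm ds=\alpha\int_0^\infty\Pb(w_bZ>s)f(s)\,\mathrm ds .
\]
Their difference is $-\alpha\int_0^{\nu w_b}f(s)\,\mathrm ds$, which proves \eqref{eq:c2}.
\end{proof}

The last lemma describes how the crossing probability varies with the level.

\begin{lemma}\label{lem:shift}
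Fix $a\in\I$ and let $\Sc=\I\setminus\{a\}$. Let $\w$ have finite, distinct entries. For $t\ge0$ and $0<s_1<s_2<\infty$,
\begin{equation}\label{eq:shift}
P_t^+(\w;s_2)-P_t^+(\w;s_1)=\Lc_\Sc F_t(\w),\qquad
F_t\triangleq\frac{\ind{s_1<s\le s_2}}{s}\,\big(P_t^--P_t^+\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $v=w_b$, with $b\in\Sc$, be the $K$th largest entry of $\w_{-a}$. Both sides of \eqref{eq:shift} are additive in the interval $(s_1,s_2]$. It thus suffices to treat the cases $s_2\le v$ and $s_1\ge v$.

\emph{Case $s_2\le v$.} We verify this case directly for every $t$. For $s<v$ we have $N_s^\Sc(\w)\ge K$, so $P_t^+(\w;s)=1$. Moreover, either $N_s^\Sc(\w)=K$ or $P_t^-(\w;s)=1$. The integral in $\Lc_\Sc F_t$ therefore vanishes. So do the terms with $w_i<v$, since then $N_{w_i}^\Sc(\w^i)>K$.

If $s_2<v$, both sides of \eqref{eq:shift} are zero. If $s_2=v$, the term $i=b$ remains, and it equals $P_t^-(\w^b;v)-P_t^+(\w^b;v)$. Exchanging entries $a$ and $b$ shows that $P_t^-(\w^b;v)=P_t^+(\w;v)$. Also $P_t^+(\w^b;v)=1=P_t^+(\w;s_1)$. This proves \eqref{eq:shift}.

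\emph{Case $s_1\ge v$.} The identity now involves only the pairs $(\w;s)$ with $s\ge v$, and $(\w^i;w_i)$ with $i\in\Sc$ and $w_i>v$. At each such pair, at most $K-1$ entries in $\Sc$ exceed the level. Hence $P_0^\pm=0$ there, and \eqref{eq:shift} holds for $t=0$.

At each such pair, once entry $a$ is set to $\infty$ or to the level, the $(K+1)$th largest entry is $w_b=v$. By \eqref{eq:P},
\begin{equation}\label{eq:both}
P_{t+1}^+=T_bP_t^+\quad\text{and}\quad P_{t+1}^-=T_bP_t^-\quad\text{at all these pairs.}
\end{equation}
Assume \eqref{eq:shift} for $t$, for all vectors with distinct entries and all intervals. Evaluate it at $(w_bZ,\w_{-b})$ and take expectations. The functions $F_t$ and $F_{t+1}$ are flat in $b$ and vanish for $s\le v$. Using in turn \eqref{eq:both}, \eqref{eq:c2}, \eqref{eq:both} and \eqref{eq:c1}, we obtain
\[
P_{t+1}^+(\w;s_2)-P_{t+1}^+(\w;s_1)=T_b\Lc_\Sc F_t=\Lc_{\Sc\setminus\{b\}}T_bF_t=\Lc_{\Sc\setminus\{b\}}F_{t+1}=\Lc_\Sc F_{t+1}.
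\]
Together with the first case, this completes the induction.
\end{proof}

\end{document}
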